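# Exactly Optimal Relay Selection with a Limit on Awake Relays Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node in a sleep-wake cycling sensor network must hand a packet to one of $N$ relays, which wake up one after another. It pays for waiting, and it pays to probe a relay's channel. Naveen and Kumar solved this problem by dynamic programming when one unprobed relay may stay awake, and showed that stopping is governed by thresholds. When all relays may stay awake, an index rule is known to be optimal. We study the cases in between, where at most $m$ unprobed relays may stay awake. The stopping thresholds survive for every $m$. However, when $m$ is part of the input, deciding whether it is optimal to probe is PSPACE-complete. This holds with i.i.d. relay locations, i.i.d. channel gains, a common probing cost, and reward distributions that are all rescalings of one distribution. Unless PSPACE $\subseteq$ P/poly, no offline computation can always produce an optimal policy of polynomial circuit size. Under the Exponential Time Hypothesis, the exponent $m+O(1)$ in the running time of value iteration is optimal up to a constant factor. These lower bounds concern exact optimality. They allow arbitrary finite location and gain distributions, written in binary.

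## I. Introduction

A sensor node that holds an alarm packet usually finds its neighbors asleep. Each neighbor that wakes up reports its location, which gives a rough idea of its worth as a next hop. To learn the exact worth, the node must spend power on probing the channel. It can postpone this expense by asking the neighbor to stay awake, but this drains the neighbor's battery. It is therefore natural to limit the number of neighbors kept waiting.

Naveen and Kumar [1] formulated this problem and considered its two extremes. Their policy RST-OPT keeps the best probed relay and one unprobed relay awake. They proved that its stopping sets are given by stage-independent thresholds, and conjectured that its probing sets are also given by thresholds. The forwarder could then compute a few numbers offline and make only comparisons online. Their policy GLB-OPT keeps all unprobed relays awake. They computed it by value iteration over an exponentially large state space, but results in search theory show that it too reduces to comparisons of a few numbers [3], [4].

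Since both extremes are tractable, one might expect the same for any limit $m$ on the number of unprobed awake relays. The model encourages this expectation. The relays are statistically identical before they wake up, and they are totally ordered by quality afterwards. We show that the expectation is correct for stopping and wrong for probing.

***Outline and Our Contributions:*** Section II gives the model and reviews related work. Section III sets up the optimality equations. Section IV contains the structural results, and Section V derives the lower bounds from them. For finite location and gain distributions, we prove the following.

- The stopping sets are threshold sets, and they are the same for every $m$ and every stage before the last (Theorem 1).
- The choice between probing and waiting can evaluate any nested sum of positive parts (Theorem 2), and hence any quantified Boolean formula. This is our main construction.
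- When $m$ is part of the input, membership in the probing set is PSPACE-complete. Optimal policies do not always have polynomial-size circuits unless PSPACE $\subseteq$ P/poly. Unconditionally, an optimal tree of threshold comparisons can need $2^{\Omega(m)}$ leaves (Theorem 3).
- Value iteration solves an instance $I$ in time $|I|^{m+O(1)}$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be made $o(m)$ (Theorem 4).

The hard instances use exponentially small probabilities and cost differences. Section V also shows that any fixed additive accuracy, relative to the largest reward, is attainable in polynomial time. Section VI concludes. The three lemmas are proved in the appendices.

## II. System Model: Relay Selection with $m$ Awake Relays

***Reward Structure:*** In [1], a relay at location $\ell$ offers the reward
$$R_\ell=\frac{Z_\ell^{a}}{(\Gamma' D_\ell^{\xi})^{1-a}}\;G_\ell^{1-a}.$$
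Here $Z_\ell$ is its progress towards the sink, $D_\ell$ is its distance from the forwarder, and the channel gains $G_\ell$ are i.i.d. We write this reward as $sG$. The *scale* $s$ is the first factor, and we call the second factor $G$ the *gain*. A larger scale gives a stochastically greater reward. Thus every finite set of scales meets the hypothesis of [1] that the reward distributions are totally stochastically ordered with a minimum.

***Relay Locations:*** The $N$ relays have i.i.d. scales with distribution $L$, and i.i.d. gains independent of the scales. Both distributions have finite support in the positive rationals and have rational probabilities. We do not require uniformly distributed locations. The analysis in [1] also explicitly allows general location distributions.

***Sequential Decision Problem:*** At stage $k$ the $k$-th relay wakes up and reveals its scale. The forwarder has three kinds of action.

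- *Stop*, and collect the best reward among the probed relays.
- *Probe* an awake relay at cost $\delta>0$. This reveals its gain, and the stage does not change.
- *Continue* to stage $k+1$, if $k<N$, at an expected delay cost $\tau>0$.

The *payoff* is the collected reward minus all costs, and the forwarder maximizes its expectation. This is the objective of [1] with trade-off multiplier $\eta=1$.

***The Class $\Pi_m$:*** Besides the best probed relay, at most $m\ge1$ unprobed relays stay awake. If a wake-up brings their number to $m+1$, one of them is dismissed for good before any further probing. A relay can imitate any relay of smaller scale, so it is optimal to dismiss one of smallest scale. We make this part of the dynamics. The restricted class of [1] is $\Pi_1$, and its unrestricted class is $\Pi_N$.

An *instance* $I$ lists $L$, the law of $G$, $\delta$ and $\tau$ in binary, and $N$ and $m$ in unary. Its length is $|I|$.

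***Related Work:*** If all relays are awake from the start, the problem is Weitzman's Pandora's box problem [2], which is solved by reservation values. Greminger [3] and Fershtman and Pavan [4] add a costly action that discovers new boxes, and show that an index rule remains optimal. This covers $m\ge N$. Esfandiari et al. [5] give approximation guarantees when each arriving box must be handled at once. We use none of these results in our proofs.

Several extensions of Pandora's problem are NP-hard, including those with general precedence constraints [6], nonobligatory inspection [7], and batched inspection [8]. Those reductions design an individual reward distribution or cost for each box. PSPACE-hardness is known for richer problems, such as restless bandits [9] and online stochastic matching [10]. Our problem has one selection, one probing cost, one reward distribution up to scale, and an i.i.d. arrival sequence whose order the reduction cannot prescribe. We know of no earlier hardness result for it.

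The closest precedent for our starting point is due to Braverman and Pasricha [11], who proved that pricing options on options is PSPACE-hard. Lemma 1 is a version of that phenomenon, proved in the form we need. The new work is in Lemmas 2 and 3, which fit such nested expressions into the relay model.

## III. The Class $\Pi_m$: An MDP Formulation

A state is a pair $(b,\mathcal H)$. Here $b$ is the best probed reward, with $b=-\infty$ before the first probe, and $\mathcal H$ is the multiset of scales of the unprobed awake relays. Let $\mathcal H\oplus s$ be the result of adding $s$ to $\mathcal H$ and then, if there are $m+1$ elements, deleting a smallest one.

Let $V_k$ be the optimal payoff-to-go, which is the negative of the cost-to-go in [1]. With $S\sim L$, the values of probing and of continuing are
$$P_k(b,\mathcal H,s)=-\delta+\mathbb E\,V_k\big(\max\{b,sG\},\mathcal H\setminus\{s\}\big),$$
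$$C_k(b,\mathcal H)=-\tau+\mathbb E\,V_{k+1}(b,\mathcal H\oplus S).$$
The optimality equation is
$$V_k(b,\mathcal H)=\max\Big\{b,\ \max_{s\in\mathcal H}P_k(b,\mathcal H,s),\ C_k(b,\mathcal H)\Big\},\tag{1}$$
where the last term is absent for $k=N$. An action is *optimal* if it attains this maximum. An optimal policy takes an optimal action at every state that it visits with positive probability.

**Definition 1.** PROBE is the following problem: given an instance, a stage and a state, decide whether some probing action is optimal there.

## IV. The Class $\Pi_m$: Structural Results

### A. Stopping Sets: Independence of the Stage and of $m$

Write $y^+=\max\{y,0\}$. For finite $b$, let
$$\gamma_s(b)=\big(\mathbb E(sG-b)^+-\delta\big)^+ .$$
This is nonincreasing in $b$ and nondecreasing in $s$.

**Theorem 1.** *Let $m\ge1$ and let $b$ be finite. At a stage $k<N$, stopping is optimal at $(b,\mathcal H)$ if and only if*
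$$\gamma_s(b)=0\ \text{ for all } s\in\mathcal H,\qquad\text{and}\qquad \mathbb E\,\gamma_S(b)\le\tau .$$
*At stage $N$ the first condition alone is necessary and sufficient.*

*Proof.* If $\gamma_s(b)>0$ for some $s\in\mathcal H$, then probing $s$ and stopping beats stopping at once. Suppose next that $k<N$ and only the second condition fails. A newcomer with $\gamma_S(b)>0$ has a larger scale than every member of $\mathcal H$, so it stays awake. Continue once, probe the newcomer if $\gamma_S(b)>0$, and stop. This earns $b+\mathbb E\gamma_S(b)-\tau>b$.

Conversely, the payoff of any policy is at most
$$b+\sum_{i\text{ probed}}\big((s_iG_i-b)^+-\delta\big)-\tau\cdot(\text{number of further wake-ups}).$$
The decision to probe relay $i$ is independent of $G_i$, and the decision to wait for it is independent of $(s_i,G_i)$. In expectation, a member $s$ of $\mathcal H$ therefore contributes at most $\gamma_s(b)$. A future relay contributes at most $\mathbb E\gamma_S(b)-\tau$ times the probability of waiting for it. Under the stated conditions no contribution is positive. ∎

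*Discussion:* For $m=1$ this gives the threshold and stage-independence properties of [1], and for $m\ge N$ it is the stopping rule of [3]. The last stage can differ from the others, because the second condition disappears there. So the case $k=N-1$ should be excluded from [1, Theorem 3]. Since stopping is easy for every $m$, any difficulty must lie in the states where stopping is not optimal.

### B. Probing Sets: Universality

Let $[A]=\{1,\dots,A\}$. Given alphabet sizes $A_1,\dots,A_d\ge1$, put $\mathcal A_i=[A_1]\times\dots\times[A_i]$. The set $\mathcal A_0$ contains only the empty word. A function on $\mathcal A_i$ is *separable* if it has the form $f_0+\sum_{j\le i}f_j(x_j)$. It is specified by the constant $f_0$ and the tables of the $f_j$.

**Definition 2.** A *nested sum* of depth $d$ consists of separable functions $\Lambda_i$ on $\mathcal A_i$, $0\le i\le d$, with integer tables. Its values are
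$$U_d=\Lambda_d,\qquad U_i(x)=\Lambda_i(x)+\sum_{a\in[A_{i+1}]}U_{i+1}(x,a)^+ .$$

**Lemma 1.** *Let $\Phi(x)=Q_1y_1\cdots Q_py_p\,\phi(x,y)$ have $r\ge0$ free Boolean variables, where the $Q_j$ are quantifiers and $\phi$ is a circuit. One can construct in polynomial time a nested sum of depth $O(r+p+|\phi|)$, with $A_1=\dots=A_r=2$, such that $U_i>0$ for $i<r$, and $U_r(x)$ is $1$ if $\Phi(x)$ is true and $-1$ otherwise.*

*Proof.* See Appendix A. ∎

We pass from nested sums to relays through an *auxiliary stopping problem*. Weights $X_1,\dots,X_n$ are drawn i.i.d. from a distribution whose support $\mathcal W$ is a finite set of nonnegative integers containing $0$. They are observed one at a time. Each is independently *live* with probability $1/2$, and this is never observed. Let $W$ be the largest live weight, or $0$ if none is live. Stopping after $T\le n$ observations earns $\sum_{t<T}\rho_t(W)$, where $\rho_0,\dots,\rho_{n-1}$ are given functions on $\mathcal W$.

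For a history $h$ of observed weights, put $\bar\rho_l(h)=\mathbb E[\rho_l(W)\mid h]$. Define $\Delta_n=0$ and, for $h$ of length $t<n$,
$$\Delta_t(h)=\bar\rho_t(h)+\mathbb E\big[\Delta_{t+1}(h,X_{t+1})^+\big].\tag{2}$$
Thus $\Delta_t(h)$ is the maximum of $\mathbb E[\sum_{t\le l<T}\rho_l(W)\mid h]$ over stopping times $T>t$. It is the advantage of going on over stopping.

**Definition 3.** A *realization* of the auxiliary problem consists of a number $K>0$, numbers $0<\sigma_0<\dots<\sigma_{n-1}\le2$, and a finitely supported random variable $Y\ge0$, all with rational data, such that
$$\rho_t(w)=K-\mathbb E(\sigma_tY-w^2)^+\qquad\text{for all } t \text{ and all } w\in\mathcal W.\tag{3}$$

**Lemma 2.** *From a nested sum of depth $d$ one can construct in polynomial time an auxiliary problem with $n=2d+1$, a realization of it, and a rational $\kappa>0$, with the following property. Each $x\in\mathcal A_i$ has a history $h(x)$ of length $2i$, obtained by replacing each letter $x_j$ by a pair of weights that depends only on $j$ and $x_j$, such that:*

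1. *$\Delta_{2i}(h(x))=\kappa_iU_i(x)$ for a constant $\kappa_i\ge\kappa$;*
2. *$\Delta_t\ge\kappa$ at every prefix of $h(x)$ of odd length $t$;*
3. *the entries of $h(x)$ are decreasing.*

*Proof.* We arrange that, up to small terms, the histories $h(x)$ lie exactly on the boundary between stopping and going on. The small terms then carry the functions $\Lambda_i$. See Appendix B. ∎

**Lemma 3.** *From an auxiliary problem, a realization of it, and a rational $\kappa>0$, one can construct in polynomial time a relay instance with $m=n+1$ and $N=2n+1$ with the following property. Each history $h$ of length $t\le n$ has a state $\chi(h)$ at stage $m+t$, with $b=-\infty$ and computable in polynomial time, such that for $t<n$:*

1. *if $\Delta_t(h)\ge\kappa$, the only optimal action at $\chi(h)$ is to continue;*
2. *if $\Delta_t(h)\le-\kappa$, the only optimal action at $\chi(h)$ is to probe the relay of largest scale;*
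3. *continuing at $\chi(h)$ leads to $\chi(h,w)$ with positive probability, for each $w\in\mathcal W$.*

*Moreover, every optimal policy visits $\chi(\emptyset)$ with positive probability.*

*Proof.* See Appendix C. ∎

*Discussion:* In Lemma 3 the forwarder holds one excellent relay, which is bad only in a rare deep fade, and $n$ poor backups. It would like to postpone probing the excellent relay, since a still better one may wake up and make the probe useless. Each postponement saves almost the same amount, which is the term $K$ in (3). But all $m$ places are occupied, so each postponement also dismisses a backup. That backup might have been needed after a fade, which is the second term in (3). Its worth depends on all the other relays that wake up.

**Theorem 2.** *From a nested sum of depth $d$ one can construct in polynomial time a relay instance with $m=2d+2$ and $N=2m-1$ with the following property. Each $x\in\mathcal A_i$ has a state $\chi_x$ at stage $m+2i$, computable in polynomial time, such that:*

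1. *if $U_i(x)>0$, the only optimal action at $\chi_x$ is to continue;*
2. *if $U_i(x)<0$, the only optimal action at $\chi_x$ is to probe the relay of largest scale;*
3. *if $U_j(x_1,\dots,x_j)>0$ for all $0\le j<i$, every optimal policy visits $\chi_x$ with positive probability.*

*Proof.* Apply Lemma 2, then Lemma 3, and put $\chi_x=\chi(h(x))$. The $U_i$ are integers, so $U_i(x)\ne0$ implies $|\Delta_{2i}(h(x))|\ge\kappa$. This gives parts 1 and 2. Under the hypothesis of part 3, we have $\Delta_t\ge\kappa$ at every proper prefix of $h(x)$. An optimal policy therefore visits $\chi(\emptyset)$, continues at the state of each such prefix, and reaches $\chi_x$ with positive probability. ∎

## V. Policy Implementation: Lower Bounds

### A. Exact Implementation

A *threshold tree* is a decision tree whose leaves are actions. Each of its tests compares a constant with the stage, with $b$, or with the $j$-th largest element of $\mathcal H$ for some $j$. The implementation proposed in [1] for $m=1$ has this form.

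**Theorem 3.**

1. *PROBE is PSPACE-complete. It remains PSPACE-hard when $N=2m-1$, the optimal action at the given state is unique, and every optimal policy visits that state with positive probability.*
2. *Suppose that every instance $I$ has an optimal policy whose action is computed from the stage and the state by a Boolean circuit of size $|I|^{O(1)}$. Then PSPACE $\subseteq$ P/poly.*
3. *For infinitely many $m$ there is an instance of length $m^{O(1)}$ for which every threshold tree that implements an optimal policy has $2^{\Omega(m)}$ leaves.*

*Proof.* (1) Evaluate (1) depth first. The recursion has depth $O(N+m)$. If $D$ is the product of the denominators in the input, all finite values have a common denominator $D^{O(N+m)}$ and polynomial length. Hence PROBE is in PSPACE.

Deciding whether a closed quantified Boolean formula is false is PSPACE-complete [12]. Apply Lemma 1 with $r=0$, and then Theorem 2 with $i=0$. Probing is optimal at the resulting state exactly when the formula is false, and the additional properties hold.

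(2) Fix a language in PSPACE. For each $r$ there is a quantified formula $\Phi_r(x)$ of size $r^{O(1)}$ that is true exactly on the words of length $r$ in the language [12]. Lemma 1 and Theorem 2 turn it into a single instance of length $r^{O(1)}$. Every optimal policy for this instance visits each of the $2^r$ states $\chi_x$, $x\in\mathcal A_r$, with positive probability. It continues there exactly when $\Phi_r(x)$ is true. Composing its circuit with the map $x\mapsto\chi_x$ gives a polynomial-size circuit for the language.

(3) Let $\Phi$ be the parity of $r$ bits, which has a circuit of size $O(r)$. Then $m=\Theta(r)$, and every optimal policy computes parity on the states $\chi_x$, $x\in\mathcal A_r$. These states have the same stage and the same $b$. By Appendix C, their scales in decreasing order consist of one fixed scale, then the scales of the entries of $h(x)$, then further fixed scales. By Lemma 2, each position in this list depends on at most one bit of $x$. So the words that reach a given leaf form a subcube. Parity is constant on a subcube only if it is a single point, so there are at least $2^r$ leaves. ∎

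**Theorem 4.** *PROBE can be solved in time $|I|^{m+O(1)}$, where $|I|$ includes the given state. Under ETH there is a constant $c>0$ such that, for every sufficiently large even $m$, PROBE restricted to that $m$ cannot be solved in time $O(|I|^{cm})$.*

*Proof.* There are at most $(|\operatorname{supp}L|+1)^m$ multisets $\mathcal H$ and polynomially many relevant values of $b$. Value iteration gives the upper bound.

ETH states that 3-SAT on $v$ variables cannot be solved in time $O(2^{c'v})$ for some $c'>0$. By the sparsification lemma [13] and the textbook reduction to Subset Sum, it implies the following for some $c_0>0$: Subset Sum on $p$ integers cannot be solved in time $2^{c_0p}$ times a polynomial in the input length.

Let $m=2d+2$. We use the standard passage to $d$-SUM (compare [14]). Split the integers into $d$ groups of size at most $\lceil p/d\rceil$, and let $x_j$ range over the subsets of group $j$. Let $f(x)$ be the sum of the chosen integers minus the target. This function is separable. Put $F(z)=\sum_x(f(x)+z)^+$. The number of solutions is
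$$F(1)-2F(0)+F(-1).$$

For an integer $v$, take $\Lambda_d=2(f+z)$, $\Lambda_0=-2v-1$, and all other $\Lambda_i=0$. Then $U_0=2(F(z)-v)-1\neq0$. By Theorem 2, one call to PROBE decides whether $F(z)\le v$. Binary search finds $F(z)$ with polynomially many calls.

Each call is constructed in time, and has length, at most $2^{c_1p/d}$ times a polynomial, where $c_1$ is an absolute constant. Since $m\le4d$, an $O(|I|^{cm})$ algorithm with $c=c_0/(4c_1)$ contradicts ETH once $d\ge c_1/c_0$. ∎

*Discussion:* The state space of RST-OPT is linear in the number of reward distributions, which is its computational advantage in [1]. With $m$ awake relays, that number is raised to the power $m$. Under ETH, Theorem 4 shows that no structural result can remove this growth from the worst-case running time, beyond a constant factor in the exponent.

### B. Approximate Implementation

Let $s_{\max}$ be the largest scale and $\bar r$ the largest possible reward.

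**Proposition 1.** *For every integer $J\ge1$, a policy in $\Pi_m$ whose expected payoff is within $\bar r/J$ of optimal can be computed in time $(m+1)^{O(J)}|I|^{O(1)}$.*

*Proof.* Round each scale down to a multiple of $s_{\max}/J$. Rounding is monotone, so it commutes with $\oplus$. Evaluating rewards with the rounded scales lowers the payoff of any policy by an amount in $[0,\bar r/J]$. For the rounded objective, the rounded scales and the best rounded reward form a sufficient state. There are at most $(m+1)^{J+1}$ rounded multisets, so value iteration finds an optimal policy for that objective in the stated time. ∎

## VI. Conclusion

We asked how far the structure found by Naveen and Kumar extends when $m$ unprobed relays may stay awake. The stopping thresholds extend to every $m$. The probing sets, when $m$ grows and the finite distributions are arbitrary, can express any PSPACE computation. The difficulty comes from the limit itself, since removing it from the same instances restores an index rule.

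Our construction needs growing $m$, so it does not address the probing conjecture of [1] for $m=1$. It also needs a specially designed gain distribution and high precision. We do not know whether the problem is hard for one fixed gain distribution, or whether the running time in Proposition 1 can be made polynomial in $J$.

## References

[1] K. P. Naveen and A. Kumar, "Relay selection with channel probing in sleep-wake cycling wireless sensor networks," arXiv:1107.5778; *ACM Transactions on Sensor Networks*, vol. 11, no. 3, 2015. Statement numbers refer to the arXiv version.

[2] M. L. Weitzman, "Optimal search for the best alternative," *Econometrica*, vol. 47, 1979.

[3] R. P. Greminger, "Optimal search and discovery," *Management Science*, vol. 68, 2022; arXiv:1911.07773.

[4] D. Fershtman and A. Pavan, "Searching for 'arms': Experimentation with endogenous consideration sets," working paper, 2025.

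[5] H. Esfandiari, M. Hajiaghayi, B. Lucier, and M. Mitzenmacher, "Online Pandora's boxes and bandits," AAAI, 2019; arXiv:1901.10698.

[6] S. Boodaghians, F. Fusco, P. Lazos, and S. Leonardi, "Pandora's box problem with order constraints," ACM EC, 2020.

[7] H. Fu, J. Li, and D. Liu, "Pandora box problem with nonobligatory inspection: Hardness and approximation scheme," STOC, 2023; arXiv:2207.09545.

[8] S. Dughmi, Y. H. Kalayci, V. Livanos, and A. Prasad, "Batched Pandora's box," arXiv:2609.04059, 2026.

[9] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Mathematics of Operations Research*, vol. 24, 1999.

[10] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," ACM EC, 2021.

[11] M. Braverman and K. Pasricha, "The computational hardness of pricing compound options," ITCS, 2014; ECCC TR14-013.

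[12] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," STOC, 1973. See also S. Arora and B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009, Section 4.2.

[13] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.

[14] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," SODA, 2010.

## Appendix A: Proof of Lemma 1

Identify $[2]$ with $\{0,1\}$. Call a function of an ordered list of variables *available* if it is the outermost value $U_i$ of layers $\Lambda_i,\dots,\Lambda_d$ built so far. We may insert dummy variables with alphabet size $1$ anywhere.

Every separable integer function $f$ is available. If $U$ is available, then so are the following, each at the price of at most one new layer:

- $U+f$ and $2U$;
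- $U^+$, by summing over a dummy variable;
- $\max\{U,f\}=f+(U-f)^+$;
- the sum of $U$ over its last variable, provided $U\ge0$.

*Step 1: Circuits.* We show that the output $\psi\in\{0,1\}$ of a circuit is available. We may assume that the circuit has gates $1,\dots,g$, each the AND of two literals of inputs or earlier gates, and that its output is a literal. Append one variable $z_j$ for each gate, and let $F_g$ be the output literal. If gate $j$ has input literals $u,u'$, put $M=2^{g-j}$ and
$$F_{j-1}=\sum_{z_j\in\{0,1\}}\max\big\{F_j,\ M(z_j-u),\ M(z_j-u'),\ M(u+u'-1-z_j)\big\}.$$

Assume inductively that $0\le F_j\le M$ everywhere. If $z_j=uu'$, the last three entries are at most $0$, so the maximum is $F_j$. If $z_j\ne uu'$, the largest of them is $M$, so the maximum is $M$. Hence
$$F_{j-1}=F_j\big|_{z_j=uu'}+M\in[0,2M].$$
It follows that $F_0=\psi+2^g-1$. So $\psi$ is available with $O(g)$ layers.

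*Step 2: Quantifiers.* We pass a claimed truth value down the formula, a device familiar from interactive proofs. Order the variables as
$$x;\quad \alpha_1^0,\alpha_1^1,y_1;\quad\dots;\quad\alpha_p^0,\alpha_p^1,y_p.$$
Put $c_0=1$ and $c_j=\alpha_j^{y_j}$. Call round $j$ *consistent* if $c_{j-1}$ equals $\alpha_j^0\wedge\alpha_j^1$ when $Q_j=\forall$, and equals $\alpha_j^0\vee\alpha_j^1$ when $Q_j=\exists$.

Let $T_j$ be the indicator that rounds $1,\dots,j$ are consistent and that $c_j$ is the truth value of $Q_{j+1}y_{j+1}\cdots Q_py_p\,\phi$ at $(x,y_1,\dots,y_j)$. The function $T_p$ has a circuit of size $O(p+|\phi|)$, so it is available by Step 1. Moreover,
$$T_{j-1}=\sum_{\alpha_j^0,\alpha_j^1}\Big(\sum_{y_j}T_j-1\Big)^+ .$$
Indeed, a summand is $1$ if rounds $1,\dots,j$ are consistent and $\alpha_j^0,\alpha_j^1$ are the true values of the two subformulas. Otherwise it is $0$. Exactly one pair consists of the true values. For that pair, round $j$ is consistent exactly when $c_{j-1}$ is correct.

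Thus $T_0=\Phi(x)$ is available. Take $U_r=2T_0-1$, and $\Lambda_i=1$ for $i<r$. ∎

## Appendix B: Proof of Lemma 2

***Convention.*** Each construction below has one small parameter, which is chosen after the other data of that construction. The notation $O(\cdot)$ hides a factor that does not depend on this parameter. The factor is at most $2^{\mathrm{poly}}$, for a fixed polynomial in the length of those data. So "small enough" can always be met by a negative power of $2$ of polynomial length. In this appendix the parameter is $\varepsilon$.

*Step 1: Weights.* Put $n=2d+1$, $A=\max_iA_i$ and $B_i=(2^{n+5}A)^{d+1-i}$. For $1\le i\le d$, *block* $i$ consists of the weights
$$p_{ia}=(4A+a)B_i,\qquad p'_{ia}=(4A-2a)B_i,\qquad a\in[A_i].$$
Each has probability $\varepsilon$. The remaining probability goes to the weight $0$, which forms block $d+1$. For $i\le d$, block $i$ lies in $[2AB_i,5AB_i]$, and all later blocks lie below $B_i/4$. Define
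$$h(x)=(p_{1x_1},p'_{1x_1},\dots,p_{ix_i},p'_{ix_i}).$$
Its entries are decreasing, which is part 3 of the lemma.

For a history $h$ with entries $h_{(1)}\ge h_{(2)}\ge\cdots$, let
$$\Psi(h)=\sum_j2^{-j}h_{(j)}.$$
This is the expected largest live entry of $h$, and it is an integer. Appending an entry $v$ raises $\Psi$ by at least $2^{-n}v$, because $v$ is the only live entry with probability at least $2^{-n}$.

Define strictly increasing integers by $\theta_0=0$ and
$$\theta_{2i-1}=\theta_{2i-2}+4^{-i}B_i,\qquad \theta_{2i}=\theta_{2i-2}+12A\,4^{-i}B_i .$$
Since $2p_{ia}+p'_{ia}=12AB_i$, we have $\Psi(h(x))=\theta_{2i}$ for every $x\in\mathcal A_i$. Summing a geometric series gives $\theta_{2d}-\theta_{2i}\le4AB_{i+1}$ for $0\le i\le d$. In particular,
$$\theta_{2d}-\theta_{2i}<2^{-n}B_i\le 4^{-i}B_i\qquad(1\le i\le d).\tag{4}$$

*Step 2: Extensions of $h(x)$.* Call a history $h$ of length $t\le2d$ *low* if $\Psi(h)<\theta_t$, *high* if $\Psi(h)>\theta_t$, and *safe* if $\Psi(h)>\theta_{2d}$. Let $1\le i\le d$ and $x\in\mathcal A_{i-1}$, and append a weight $v$ to $h(x)$.

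- If $v$ is in a block before $i$, the result is safe by (4).
- If $v$ is in a block after $i$, then $\Psi$ rises by $2\cdot4^{-i}v<4^{-i}B_i$, and the result is low.
- If $v$ is in block $i$, then $\Psi$ rises by $2\cdot4^{-i}v>4^{-i}B_i$, and the result is high.

In the last case, append a second weight $v'$.

- If $v'$ is in a block before $i$, the result is safe by (4).
- If $v'$ is in a block after $i$, the total rise is $4^{-i}(2v+v')<11A\,4^{-i}B_i$, and the result is low.
- If $v'$ is in block $i$, the total rise is $4^{-i}(2\max\{v,v'\}+\min\{v,v'\})$, an integer multiple of $4^{-i}B_i$. It equals $12A\,4^{-i}B_i$ exactly when $\{v,v'\}=\{p_{ia},p'_{ia}\}$ for some $a$. If it is smaller, the result is low. If it is larger, the result is safe by (4).

Which of these cases occurs depends on $v$ and $v'$, and not on $x$.

*Step 3: The main part of the rewards.* Put $\bar w=5AB_1$ and $K=4\bar w^2$. All weights and all $\theta_t$ are at most $\bar w$. Let $\omega_t^*\ge1$ solve
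$$\omega-1/\omega=\theta_t/K,\tag{5}$$
and let $\omega_t\in[1,2]$ be a rational of polynomial length within $\varepsilon$ of $\omega_t^*$. We take
$$\rho_t(w)=\omega_t(w-\theta_t)+e_t(w).$$
Here $e_t=0$ for odd $t$. For even $t$ we will choose $e_t=O(\varepsilon)$ in Step 4, in decreasing order of $t$.

Suppose that $e_l=O(\varepsilon)$ has been chosen for all $l\ge t$, and let $h$ have length $t$. All unobserved weights are $0$ with probability $1-O(\varepsilon)$, so
$$\bar\rho_t(h)=\omega_t(\Psi(h)-\theta_t)+O(\varepsilon).$$
For small $\varepsilon$, equation (2) then gives three facts.

- If $h$ is high, then $\Delta_t(h)\ge\bar\rho_t(h)\ge1/2$.
- If $h$ is safe, then all its extensions of length at most $2d$ are high. Hence $\Delta_t(h)=\sum_{l=t}^{n-1}\bar\rho_l(h)$.
- If $h$ is low, then $\Delta_t(h)<0$. For $t=2d$ this is immediate. For $t<2d$, the history $(h,0)$ is also low, so by backward induction it contributes nothing to (2). The other extensions contribute $O(\varepsilon)$. Thus $\Delta_t(h)\le-1+O(\varepsilon)$.

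*Step 4: Inserting the nested sum.* Let $\varphi(w)=1-\frac12\Pr(X_1>w)\in[\frac12,1]$. For $w\in\mathcal W$,
$$\Pr(W\le w\mid h)=2^{-\#\{\text{entries of }h\text{ exceeding }w\}}\;\varphi(w)^{\,n-|h|}.\tag{6}$$
The blocks occupy disjoint intervals, so the number of entries of $h(x)$ that exceed a given $w$ depends on at most one letter of $x$. Every function on $\mathcal W$ is a linear combination of the indicators $\mathbf 1\{\,\cdot\le w\}$. Consequently:

> (S) For every function $f$ on $\mathcal W$ and every fixed string $h'$ of further weights, $\mathbb E[f(W)\mid h(x),h']$ is a separable function of $x\in\mathcal A_i$.

Its tables can be computed in polynomial time from (6).

Let $i<d$ and $x\in\mathcal A_i$. Expand (2) twice, using Steps 2 and 3 and the fact that $\Delta_t$ does not depend on the order of the entries. We obtain
$$\Delta_{2i}(h(x))=\bar\rho_{2i}(h(x))+\Xi_i(x)+2\varepsilon^2\sum_{a\in[A_{i+1}]}\Delta_{2i+2}(h(x,a))^+,\tag{7}$$
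where
$$\Xi_i(x)=\varepsilon\sum_{v\text{ in blocks}\le i}\ \sum_{l\ge2i+1}\bar\rho_l(h(x),v)\;+\;\varepsilon\sum_{v\text{ in block }i+1}\bar\rho_{2i+1}(h(x),v)\;+\;\varepsilon^2\sum_{(v,v')}\ \sum_{l\ge2i+2}\bar\rho_l(h(x),v,v').$$
The last sum is over the pairs, with $v$ in block $i+1$, that Step 2 shows to be safe. None of the index sets depends on $x$. By (S), $\Xi_i$ is separable. It involves only the $e_l$ with $l>2i$, and it is $O(\varepsilon)$ as long as these are bounded by $1$ in absolute value. For $i=d$, equation (7) holds with $\Xi_d=0$ and without its last term.

Put $\kappa_i=\varepsilon(2\varepsilon^2)^{d-i}$, and consider
$$f(x)=\kappa_i\Lambda_i(x)-\Xi_i(x)-\omega_{2i}\big(\mathbb E[W\mid h(x)]-\theta_{2i}\big).$$
This function is separable and $O(\varepsilon)$. So it can be written as
$$f(x)=f(1,\dots,1)+\sum_{j\le i}\ \sum_{a<A_j}f_{ja}\,\mathbf 1\{x_j>a\},$$
where each $f_{ja}$ is a difference of two values of $f$ and is $O(\varepsilon)$. By (6),
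$$\Pr(W\le p_{ja}\mid h(x))=4^{1-j}\big(1-\tfrac12\mathbf 1\{x_j>a\}\big)\,\varphi(p_{ja})^{n-2i}.$$
We therefore define
$$e_{2i}(w)=f(1,\dots,1)+\sum_{j\le i}\ \sum_{a<A_j}2f_{ja}\Big(1-4^{j-1}\varphi(p_{ja})^{2i-n}\,\mathbf 1\{w\le p_{ja}\}\Big),$$
so that $\mathbb E[e_{2i}(W)\mid h(x)]=f(x)$.

We have $e_{2i}=O(\varepsilon)$, and the hidden factor uses only the bound $|e_l|\le1$ for $l>2i$. Thus one choice of $\varepsilon$ serves all $i$. Each $e_{2i}$ is an affine function of the later $e_l$, with coefficients of polynomial length. There are $d+1$ such steps, so all numbers have polynomial length.

With this choice, (7) becomes
$$\Delta_{2i}(h(x))=\kappa_i\Lambda_i(x)+2\varepsilon^2\sum_a\Delta_{2i+2}(h(x,a))^+ .$$
Since $\kappa_i=2\varepsilon^2\kappa_{i+1}$, backward induction gives $\Delta_{2i}(h(x))=\kappa_iU_i(x)$. This is part 1 with $\kappa=\kappa_0$. The prefixes of $h(x)$ of odd length are high and $\kappa\le1/2$, which gives part 2.

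*Step 5: The realization.* The derivative of $\omega-1/\omega$ lies in $[1,2]$ for $\omega\ge1$. Hence (5) gives
$$1\le\omega_t^*\le1+\frac1{4\bar w},\qquad \omega^*_{t+1}-\omega^*_t\ge\frac1{2K}.$$
For each positive weight $w$, the numbers $w/\omega_t^*$ lie in $[w-\frac14,w]$. As $t$ and $w>0$ vary, these numbers are therefore all at least $2$, and any two of them differ by at least $1/(8K)$.

Define
$$\sigma_t=1-\rho_t(0)/K .$$
By (5), $\sigma_t=1+\omega_t^*\theta_t/K+O(\varepsilon)=(\omega_t^*)^2+O(\varepsilon)$. So $0<\sigma_0<\dots<\sigma_{n-1}\le2$ for small $\varepsilon$. Consider the points
$$\Big(\frac{w^2}{\sigma_t},\ \frac{K-\rho_t(w)}{\sigma_t}\Big),\qquad 0\le t<n,\quad w\in\mathcal W.\tag{8}$$
For $w=0$ they all equal $(0,K)$. In general, the second coordinate is
$$K-\frac{\rho_t(w)-\rho_t(0)}{\sigma_t}=K-\frac{w}{\omega_t^*}+O(\varepsilon).$$
So each point (8) is within $O(\varepsilon)$ of $(\zeta^2,K-\zeta)$, where $\zeta=w/\omega_t^*$.

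These latter points lie on the strictly convex curve $y\mapsto K-\sqrt y$. The chord between consecutive values $\zeta<\zeta'$ has slope $-1/(\zeta+\zeta')\in[-\frac12,-\frac1{2\bar w}]$. Successive slopes increase by at least $1/(32K\bar w^2)$, and the abscissas are at least $1/(8K)$ apart. Hence, for small $\varepsilon$, the piecewise linear interpolant $u$ of the points (8) is positive and convex, with slopes in $(-1,0)$.

Extend the last segment of $u$ until it reaches $0$, and let $u=0$ beyond that. Let $Y\ge0$ have tail $\Pr(Y>y)=-u'(y+)$ for $y\ge0$. Then $Y$ has finite support and rational data, and $\mathbb E(Y-y)^+=u(y)$. By (8),
$$\mathbb E(\sigma_tY-w^2)^+=\sigma_t\,u(w^2/\sigma_t)=K-\rho_t(w),$$
which is (3). ∎

## Appendix C: Proof of Lemma 3

We choose three small parameters $q$, $\lambda$ and $\nu$, in this order. The convention of Appendix B applies to each, with the earlier parameters counted as data.

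*Step 1: Regular relays and backups.* Define a gain $G'$ by
$$G'=\begin{cases}1+Y/q^2&\text{with probability } q\quad(\text{a \emph{peak}}),\\ 1&\text{with probability }(1-q)/2,\\ q^2&\text{with probability }(1-q)/2.\end{cases}$$
A *regular relay* of weight $w$ has scale $w^2+3q^2$. *Backup* $t$, for $0\le t<n$, has scale $q^2\sigma_t$. The backup scales increase with $t$ and are smaller than all regular scales.

Take $n$ regular relays with weights $X_1,\dots,X_n$, together with the $n$ backups. Give them independent gains distributed as $G'$. For $0\le t\le n$, let $M_t$ be the largest reward among the regular relays and backups $t,\dots,n-1$. If $R_t$ is the reward of backup $t$, then
$$M_t-M_{t+1}=(R_t-M_{t+1})^+ .$$
Condition on $X=(X_1,\dots,X_n)$ and distinguish three events.

- Backup $t$ has no peak. Then $R_t\le2q^2$.
- Backup $t$ and some other relay both have peaks. This has probability at most $2nq^2$, and $R_t=O(1)$.
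- Only backup $t$ has a peak. This has probability $q-O(q^2)$. The other gains are then $1$ or $q^2$ according to independent fair coins. Regarding gain $1$ as "live", we have $R_t=\sigma_tY+O(q^2)$ and $M_{t+1}=W^2+O(q^2)$.

Put $c=qK$. By (3),
$$\mathbb E[c+M_{t+1}-M_t\mid X]=q\,\mathbb E[\rho_t(W)\mid X]+O(q^2).$$
A stopping time of the weights is a function of $X$. Summing over steps, for every history $h$ of length $t<n$,
$$D(h):=\max_{T>t}\ \mathbb E\big[c(T-t)+M_T-M_t\mid h\big]=q\,\Delta_t(h)+O(q^2).\tag{9}$$
Fix $q$ so that the error in (9) is at most $q\kappa/4$.

*Step 2: A provisional instance.* Let $\bar g$ be the largest value of $G'$. Under $G'$, the rewards of regular relays and backups lie in $[q^4\sigma_0,\bar R]$ for some $\bar R\ge1$. Define
$$s_F=\frac{2\bar R}{q^2},\qquad g_0=\frac{q^4\sigma_0}{s_F}<q^2,\qquad s_D=\frac{s_F\bar g+1}{g_0}.$$
A relay of scale $s_F$ is the *favorite*, and a relay of scale $s_D$ is *dominant*. For a small $\lambda$, put
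$$\delta=\lambda,\qquad \beta=\lambda^2/c .$$
The gain $G$ equals $g_0$ (a *fade*) with probability $\beta$, and is otherwise distributed as $G'$. The favorite's reward is thus at least $2\bar R$ without a fade, and is $q^4\sigma_0$ with one. A dominant relay's reward exceeds that of every non-dominant relay by more than $\delta$.

For now let $\tau=0$, and use the following scale distribution $L_0$. A relay is dominant with probability $\lambda$. Otherwise it is regular, with weight distributed as $X_1$. Step 6 will make $\tau$ positive and give the favorite and the backups positive probability.

Let $m=n+1$ and $N=2n+1$. For $h$ of length $t\le n$, the state $\chi(h)$ has $b=-\infty$. Its awake relays are the favorite, the regular relays with the weights in $h$, and backups $t,\dots,n-1$. There are exactly $m$ of them. If the forwarder continues at $\chi(h)$ and a regular relay of weight $w$ wakes up, backup $t$ is dismissed and the state becomes $\chi(h,w)$.

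*Step 3: Eliminating the dominant relays.* Suppose that the first dominant relay wakes up at stage $j$. We claim that the payoff-to-go is then a number $Z_j$ that does not depend on the rest of the state.

Any policy can be matched by one that probes only dominant relays. The new policy simulates the other probes with private randomness. If the old policy stops without having probed a dominant relay, the new one probes a dominant relay and stops, which is better. Non-dominant relays never displace dominant ones, so the simulation is feasible. For the same reason, the best payoff from probing only dominant relays does not depend on the rest of the state. This proves the claim.

Since $\tau=0$, we may assume that the forwarder never stops before stage $N$. Start at stage $k$, with no dominant relay seen so far. Consider a policy that acts optimally once a dominant relay appears. Its expected payoff is
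$$\sum_{j=k+1}^N\lambda(1-\lambda)^{j-k-1}Z_j\;+\;(1-\lambda)^{N-k}\;\mathbb E'\Big[R-\sum_{j=k}^N\delta_jN_j\Big].$$
Here $\mathbb E'$ conditions on no dominant relay appearing, $R$ is the collected reward, $N_j$ is the number of probes at stage $j$, and
$$\delta_j=\delta(1-\lambda)^{j-N}=\lambda+\lambda^2(N-j)+O(\lambda^3).\tag{10}$$

The first sum does not depend on the policy. So we may compare actions in a *reduced problem*, where all newcomers are regular and a probe at stage $j$ costs $\delta_j\ge\lambda$. Differences of action values in the provisional instance are $(1-\lambda)^{N-k}$ times those in the reduced problem.

*Step 4: The reduced problem at $\chi(h)$.* Let $h$ have length $t\le n$, and put $\Omega=(1-\beta)s_F\,\mathbb EG'$. Stopping is excluded because $b=-\infty$.

Suppose that the forwarder probes the favorite. If there is no fade, no other relay can improve the reward, and no further probe is made. If there is a fade, the optimal payoff-to-go is $\mathbb E[M_t\mid h]+O(\lambda)$. To see this, couple the gains of the other relays with copies of $G'$ by resampling each fade, which can only increase a gain.

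- No reward still obtainable exceeds $M_t$, including that of the faded favorite.
- Probing all awake relays at once, and each newcomer on arrival, costs $O(\lambda)$. It collects $M_t$ unless another fade occurs, which has probability $O(\lambda^2)$.

We have $N-(m+t)=n-t$ and $\lambda^2=\beta c$. By (10), the value of probing the favorite is therefore
$$\Omega-\lambda-\beta cn+\beta\big(ct+\mathbb E[M_t\mid h]\big)+O(\lambda^3).\tag{11}$$
In particular, it is $\Omega-\lambda+O(\lambda^2)$.

Suppose instead that the forwarder first probes another relay, at a cost of at least $\lambda$. Let $G_F$ be the favorite's gain. Consider the collected reward minus the cost, if any, of probing the favorite. If the favorite fades, this is at most $\bar R$. Otherwise it is at most $s_FG_F-\lambda$, whether or not the favorite is probed, because $s_FG_F\ge\bar R+\lambda$. So the value of this action is at most $\Omega-2\lambda+O(\lambda^2)$. For small $\lambda$, it is worse than (11) by at least $\lambda/2$.

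An optimal policy from $\chi(h)$ thus continues until a stopping time $T\le n$ of the weights, and then probes the favorite. By (11), for $t<n$ the value of continuing minus the value of probing the favorite is
$$\beta D(h)+O(\lambda^3).$$
Fix $\lambda$ small enough that this error is also at most $\beta q\kappa/4$. By (9), the difference is then within $\beta q\kappa/2$ of $\beta q\,\Delta_t(h)$. This proves parts 1 and 2 for the provisional instance.

*Step 5: The first stages.* Let $1\le k<m$. Consider the state at stage $k$ with $b=-\infty$ whose awake relays are the favorite and the first $k-1$ backups. Take any policy in the reduced problem that probes at this stage. Modify it to continue first, and to make the same probes at the start of stage $k+1$.

No relay is dismissed, since $k<m$. So both versions reach the same state. Each postponed probe saves $\delta_k-\delta_{k+1}=\lambda\delta_k\ge\lambda^2$. Hence continuing is better than every probing action by at least $\lambda^2$.

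*Step 6: The final instance.* In the provisional instance, each action shown to be uniquely optimal in Steps 4 and 5 beats all other actions by at least
$$\mu=(1-\lambda)^N\min\{\lambda/2,\ \lambda^2,\ \beta q\kappa/2\}.$$
Now set $\tau=\nu$. Let $L$ be the mixture that follows $L_0$ with probability $1-\nu$, and is otherwise uniform on the scales of the favorite and the backups.

The wake-up sequences under $L$ and $L_0$ can be coupled to agree with probability at least $1-N\nu$. Apart from delay, every finite payoff lies in $[-N,s_D\bar g]$. So every finite action value changes by at most $N\nu(1+N+s_D\bar g)$. Choose $\nu>0$ to make this less than $\mu/3$. All the strict preferences above persist, which proves parts 1 and 2.

Part 3 holds because every regular scale has positive probability under $L$. Finally, with positive probability the first $m$ relays are the favorite followed by backups $0,\dots,n-1$. By Step 5, every optimal policy continues without probing along this sequence, and so it reaches $\chi(\emptyset)$. ∎
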